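\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Rlin}{\widehat R}
\newcommand{\OGD}{\mathrm{OGD}}
\newcommand{\Run}{\mathrm{Run}}

\title{The Minimax Price of Smoothness\\ between Stochastic and Adversarial Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
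\maketitle

\begin{abstract}
We study online convex optimization against an adversary who chooses a distribution over losses in each round. With diameter $D$, gradient bound $G$, $L$-smooth expected losses, cumulative variance $S$ and cumulative gradient variation $V$, the best known regret bound for a gradient method is $O(D\sqrt S+D\sqrt V+DG+LD^2)$. We show that its dependence on $L$ is suboptimal. An accelerated method that uses one gradient per round, and knows neither $S$, $V$ nor the horizon, replaces $LD^2$ by
\[
(LD^2)^{3/5}(D\sqrt V)^{2/5}+(LD^2)^{1/3}(DG)^{2/3}.
\]
We prove a matching lower bound for randomized first-order learners. Together, the two results determine the minimax regret in high dimension, up to an absolute constant, for all values of the parameters. The improvement already holds for deterministic losses, where it sharpens the classical gradient-variation bound.
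\end{abstract}

\section{Introduction}

Stochastic optimization assumes that losses are i.i.d., while online convex optimization (OCO) lets an adversary choose them. Sachs, Hadiji, van Erven and Guzm\'an \cite{SHEG22} connected the two through the \emph{stochastically extended adversarial} (SEA) model, in which each loss is drawn from a distribution selected by the adversary. The difficulty of an instance is described by the cumulative variance $S_T$ of the gradients and the cumulative variation $V_T$ of their means. For convex losses with $L$-smooth means, their main theorem \cite[Theorem~5]{SHEG22} gives
\begin{equation}\label{eq:old}
\E[R_T(u)]=O\big(D\sqrt{S_T}+D\sqrt{V_T}+DG+LD^2\big).
\end{equation}
Later work has weakened the assumptions behind \eqref{eq:old} and extended it in many directions. For gradient methods the term $LD^2$ has remained, as it has in the deterministic case since \cite{Chiang12}.

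This term matters most on the instances for which such bounds are designed, those with little noise and slow drift. It is also the only term of \eqref{eq:old} that is not forced by linear losses. Suppose that $D=G=1$, that $S_T+V_T=O(1)$, and that the losses are smoothed hinges of width $1/\sqrt T$, so that $L=\sqrt T$. Then \eqref{eq:old} is no better than the worst-case rate $\sqrt T$. We show that the minimax regret for these parameters is $T^{3/10}$.

\paragraph{Main Contribution.}
Define
\begin{equation}\label{eq:psi}
\Psi(S,V)=D\sqrt S+D\sqrt V+DG+(LD^2)^{3/5}(D\sqrt V)^{2/5}+(LD^2)^{1/3}(DG)^{2/3}.
\end{equation}
Theorem~\ref{thm:main} gives an algorithm with
\begin{equation}\label{eq:new}
\E[R_T(u)]=O\Big(\min\big\{\Psi(S_T,V_T),\;DG\sqrt T\big\}\Big).
\end{equation}
It needs no assumption, feedback or prior knowledge beyond what \cite{SHEG22} use for \eqref{eq:old}. The last two terms of \eqref{eq:psi} are weighted geometric means of terms of \eqref{eq:old}. Hence $\Psi$ never exceeds \eqref{eq:old} in order, and it is polynomially smaller when $LD\gg G+\sqrt{S_T}+\sqrt{V_T}$. The variance does not interact with $L$ at all, whereas the variation does.

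Theorem~\ref{thm:lower} shows that \eqref{eq:new} is optimal, simultaneously in all six parameters $T,D,G,L,S,V$, among learners that observe the value and the gradient of the loss at the point they play. Theorem~\ref{thm:unknown} removes the need to know $L$ at the cost of a squared logarithm, and its bound is still never worse than \eqref{eq:old}.

\paragraph{Intermediate models.}
The gain carries over to the convex applications of \cite{SHEG22}. For i.i.d.\ data, $LD^2$ becomes $(LD^2)^{1/3}(DG)^{2/3}$. In the random order model it becomes $(LD^2)^{3/5}(DG)^{2/5}$. Adversarial corruptions are treated in Section~\ref{sec:corr}.

\subsection{Related work}

Variation bounds originate in \cite{HK10}. The deterministic case of \eqref{eq:old} is due to Chiang et al.\ \cite{Chiang12}, and was placed in the framework of optimistic algorithms in \cite{RS13}. Yang et al.\ \cite{Yang14} showed that first-order methods need smoothness in order to have regret bounded by the variation. Theorem~\ref{thm:lower} makes this quantitative.

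In the SEA model, \cite{SHEG22,SHEG23} prove \eqref{eq:old} and show that its first two terms are necessary. Chen et al.\ \cite{Chen24} obtain \eqref{eq:old} assuming convexity of the expected losses only, as we do. For deterministic losses, Zhao et al.\ \cite{Zhao25} obtain it without knowing $L$ or $G$, and extend it to H\"older smoothness. Recent papers treat unbounded domains, with the variation measured at the comparator \cite{Zhao26}, interval regret \cite{Xie26}, and dynamic and universal regret \cite{YZ26}. Their aims differ from ours, and we know of no earlier bound of this type for a gradient method that is sublinear in $L$. The rate $D\sqrt{V_T}+LD^2$ is called optimal in \cite{Zhao25,Zhao26}. By our results, this is correct for the dependence on $V_T$ at fixed $L$, but not for the joint dependence. A learner that can solve proximal problems for the whole loss function may avoid $L$ altogether, at the price of a larger notion of variance \cite{Chen24}; see Remark~\ref{rem:full}.

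Our algorithm combines known ingredients. Its query and averaging steps are those of accelerated gradient methods \cite{Nes83,Tseng08,Lan12}, which are related to online learning by the anytime conversion \cite{Cut19,Joulani20}. It was noted in \cite{SHEG22} that this technique does not directly bound regret. A proximal term centered at an exponential average of the iterates appears in nonconvex optimization \cite{ZL20}, and \cite{YZ26} use a quadratic penalty to create negative terms in a regret bound. Our use of time-shifted iterates as comparators resembles the Zames--Falb inequalities used to analyze first-order methods \cite{LRP16}. Acceleration for time-varying objectives is studied in \cite{MBD20}, for the tracking error on strongly convex problems.

The lower bound builds on the max-of-linear-functions construction \cite{NY83}, its local smoothing \cite{GN15}, and random rotations \cite{WS16}. What we add is a way to place many such constructions in one fixed function and to activate them in turn by a small linear drift.

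\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} presents the algorithms with the upper and lower bounds, and Section~\ref{sec:impl} specializes them. Section~\ref{sec:concl} lists open questions. The theorems are proved in the appendix.

\section{Setting}\label{sec:setting}

Let $\cX\subset\RR^d$ be compact and convex, with diameter at most $D$ in the Euclidean norm $\|\cdot\|$. We write $[T]=\{1,\dots,T\}$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Stochastically Extended Adversarial Model}

In round $t$ the learner plays $x_t\in\cX$, and the adversary selects a distribution $\cD_t$, which may depend on the past. A sample $\xi_t\sim\cD_t$ is drawn and the learner pays $f(x_t,\xi_t)$. We put
\[
F^t(x)=\E_{\xi\sim\cD_t}[f(x,\xi)],\qquad g_t=\nabla f(x_t,\xi_t).
\]
A \emph{first-order learner} is a possibly randomized learner that observes only $f(x_t,\xi_t)$ and $g_t$. The algorithms of \cite{SHEG22} are of this kind. Ours use $g_t$ alone.

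\begin{definition}[Variance and variation]
Let
\[
\sigma_t^2=\sup_{x\in\cX}\E_{\xi\sim\cD_t}\|\nabla f(x,\xi)-\nabla F^t(x)\|^2,
\qquad
v_t=\sup_{x\in\cX}\|\nabla F^t(x)-\nabla F^{t-1}(x)\|,
\]
and set $S_T=\E\sum_{t=1}^T\sigma_t^2$ and $V_T=\E\sum_{t=2}^Tv_t^2$.
\end{definition}

In the notation of \cite{SHEG22}, $S_T=T\bar\sigma_T^2$ and $V_T\le T\bar\Sigma_T^2$. The regret against $u\in\cX$, and the linearized regret on a set of rounds $I$, are
\[
R_T(u)=\sum_{t=1}^T\big(f(x_t,\xi_t)-f(u,\xi_t)\big),
\qquad
\Rlin(I)=\max_{u\in\cX}\sum_{t\in I}\ip{g_t,x_t-u}.
\]
We abbreviate $\Rlin_T=\Rlin([T])$. The learner can compute $\Rlin(I)$, and $\Rlin$ is subadditive over disjoint sets of rounds.

\subsection{Assumptions}

For every distribution available to the adversary, with expected loss $F$, we assume:
\begin{itemize}
\item[\textbf{(A1)}] $F$ is convex and differentiable on $\cX$. For all $x\in\cX$, $\E_\xi\nabla f(x,\xi)=\nabla F(x)$ and $\|\nabla f(x,\xi)\|\le G$ almost surely.
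\item[\textbf{(A2)}] $\nabla F$ is $L$-Lipschitz on $\cX$.
\end{itemize}
Nothing is assumed outside $\cX$. Under (A1), $\E[R_T(u)]\le\E[\Rlin_T]$ for every fixed $u$. We prove upper bounds for $\Rlin_T$ and lower bounds for $R_T(u)$, so all results hold for both notions of regret.

\section{Algorithms and Regret Bounds}\label{sec:main}

\subsection{Convex Smooth Functions}

Let $\OGD(N)$ denote $N$ rounds of projected online gradient descent with step size $D/(G\sqrt N)$, started at a fixed point of $\cX$. On every initial segment of these rounds, its linearized regret is at most $DG\sqrt N$ \cite{Zin03}.

Our basic procedure $\Run(m,B)$ has an integer \emph{window} $m\ge16$ and a \emph{budget} $B\ge DG$. It uses the parameters
\[
\rho=B/D^2,\qquad \mu=\rho/m,\qquad n=16m .
\]
The run begins with a warm-up, in which it plays $\OGD(m)$. It then sets $z_0=w_0=y_0$ to the average of the $m$ points played. In each of the following \emph{main rounds}, numbered $t=1,2,\dots$, it plays $x_t$, observes $g_t$ and updates as follows:
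\begin{equation}\label{eq:algo}
\begin{aligned}
x_t&=\big(1-\tfrac1m\big)w_{t-1}+\tfrac1m z_{t-1},\\
z_t&=\argmin_{z\in\cX}\Big\{\ip{g_t,z}+\frac\rho2\|z-z_{t-1}\|^2+\frac\mu2\|z-y_{t-1}\|^2\Big\},\\
w_t&=\big(1-\tfrac1m\big)w_{t-1}+\tfrac1m z_t,\\
y_t&=\big(1-\tfrac1n\big)y_{t-1}+\tfrac1n z_t .
\end{aligned}
\end{equation}
The run \emph{fails}, and stops, after the first round in which the linearized regret over all of its rounds exceeds $17B$. Each round costs one projection, and one linear optimization over $\cX$ for the stopping test.

\paragraph{Algorithm 1.} For epochs $k=0,1,2,\dots$, let
\[
B_k=2^kDG,\qquad m_k=16\big(1+\lfloor LD^2/B_k\rfloor\big).
\]
In epoch $k$, play $\OGD(4^k)$, and then play $\Run(m_k,B_k)$ until it fails.

\medskip
The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), Algorithm 1 satisfies, for every $T$,
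\[
\E[\Rlin_T]=O\Big(D\sqrt{S_T}+D\sqrt{V_T}+DG+(LD^2)^{3/5}\big(D\sqrt{V_T}\big)^{2/5}+(LD^2)^{1/3}(DG)^{2/3}\Big).
\]
Moreover, $\Rlin_T\le76\,DG\sqrt T$ almost surely, even if (A2) does not hold.
\end{theorem}

The exponents come from a trade-off in the window. We show that a run is unlikely to fail once its budget is a large multiple of
\[
D\sqrt{S_T}+m^{3/2}D\sqrt{V_T}+\sqrt m\,DG+\frac{LD^2}{m}.
\]
Averaging over $m$ rounds divides the smoothness term by $m$. However, it also makes the played points lag behind $z_t$, and the cost of this lag is not controlled by $V_T$ alone. The slower average $y_t$ compensates for it, since the pull towards $y_{t-1}$ contributes a negative term of order $\mu\sum_t\|z_t-y_{t-1}\|^2$ to the regret. The key step of the proof bounds the lag by this term. It does so by applying the regret inequality a second time, with the algorithm's own future iterate $w_{t+n}$ as the comparator in round $t$.

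\paragraph{Lower Bound.}
No term in Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $D,G>0$ and $L,S,V\ge0$, and let $\cX$ be a Euclidean ball of diameter $D$ in dimension $d\ge CT^6$. For every first-order learner there are a point $u\in\cX$ and a fixed sequence of distributions over convex losses, satisfying (A1), (A2), $S_T\le S$ and $V_T\le V$, such that
\[
\E[R_T(u)]\ge c\,\min\big\{\Psi(S,V),\;DG\sqrt T\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two terms involving $L$ are forced by deterministic losses. Time is divided into phases of length $n$, and in each phase a linear reward fades in and out along a new direction. A fixed penalty cancels this reward unless the learner also moves along $n$ hidden directions, of which it discovers only one per round.

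\subsection{Unknown Smoothness}

If $L$ is unknown, each epoch can try several windows in turn.

\paragraph{Algorithm 2.} In epoch $k$, play $\OGD(4^k)$. Then, for $j=1,2,\dots,\lfloor2^{k/2}\rfloor$, play $\Run(2^{j+3},B_k/j^2)$ until it fails.

\begin{theorem}\label{thm:unknown}
Assume (A1) and (A2), and write $\Psi=\Psi(S_T,V_T)$. Algorithm 2, which uses only $D$ and $G$, satisfies
\[
\E[\Rlin_T]=O\Big(\Psi\,\log^2\big(e+LD^2/\Psi\big)\Big).
\]
Moreover, $\Rlin_T\le124\,DG\sqrt T$ almost surely, even if (A2) does not hold.
\end{theorem}

See Appendix~\ref{app:unknown} for the proof. Since $\log^2(e+x)=O(1+x)$, the first bound is $O(\Psi+LD^2)$, which is the order of \eqref{eq:old}.

\begin{remark}[Access to the whole loss]\label{rem:full}
Theorem~\ref{thm:lower} concerns first-order learners. Using implicit updates on the entire function $f(\cdot,\xi_t)$, Chen et al.\ \cite{Chen24} obtain a bound without $L$, in which $\sigma_t^2$ is replaced by $\E_\xi\sup_x\|\nabla f(x,\xi)-\nabla F^t(x)\|^2$. That bound is better than ours for deterministic losses, but it does not imply Theorem~\ref{thm:main}. Take the example $f(x,i)=x_i^2/2$ from \cite{SHEG22}, on the unit ball with $i$ uniform in $[d]$. Here $\sigma_t^2\le1/d$, while the larger variance is at least $(1-1/d)^2$, so their bound is of order $\sqrt T$.
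\end{remark}

\section{Implications}\label{sec:impl}

Throughout this section, (A1) and (A2) are in force and the learner uses Algorithm 1.

\subsection{Fully Adversarial and i.i.d.\ Data}

For a deterministic sequence of losses, $S_T=0$ and $V_T$ is the gradient variation of \cite{Chiang12}. With $D=G=1$ and $L\ge1$, the minimax regret of first-order learners in high dimension is therefore
\[
\Theta\Big(\min\big\{\sqrt{V_T}+L^{3/5}V_T^{1/5}+L^{1/3},\;\sqrt T\big\}\Big),
\]
compared with the earlier upper bound $\min\{\sqrt{V_T}+L,\sqrt T\}$. For bounded variation, the regret is $o(\sqrt T)$ whenever $L=o(T^{5/6})$. The earlier bound requires $L=o(T^{1/2})$.

For i.i.d.\ losses with gradient variance $\sigma^2$ we have $V_T=0$, so
\[
\E[R_T(u)]=O\big(D\sigma\sqrt T+DG+(LD^2)^{1/3}(DG)^{2/3}\big).
\]
When $LD\gg G$, this also improves on the benchmark $D\sigma\sqrt T+LD^2$ that \cite{SHEG22} obtain by rerunning an accelerated stochastic method in every round.

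\subsection{Adversarially Corrupted Stochastic Data}\label{sec:corr}

Suppose that the loss in round $t$ is an i.i.d.\ loss with gradient variance $\sigma^2$ plus a corruption $c_t$, chosen before the sample is drawn. Let $\gamma_t=\sup_x\|\nabla c_t(x)\|$, and assume $\sum_t\gamma_t\le C$. As observed in \cite{SHEG22}, $v_t\le\min\{2G,\gamma_t+\gamma_{t-1}\}$, and hence $V_T\le4GC$. Theorem~\ref{thm:main} gives the following.

\begin{corollary}
In the corrupted model, without knowledge of $C$ or $\sigma$,
\[
\E[R_T(u)]=O\Big(D\sigma\sqrt T+D\sqrt{GC}+DG+(LD^2)^{3/5}(D^2GC)^{1/5}+(LD^2)^{1/3}(DG)^{2/3}\Big).
\]
\end{corollary}

\subsection{Random Order Model}

Let convex, $L$-smooth losses $f_1,\dots,f_T$ with average $\bar f$ arrive in uniformly random order. Put
\[
\sigma_1^2=\sup_{x\in\cX}\frac1T\sum_{i=1}^T\|\nabla f_i(x)-\nabla\bar f(x)\|^2,\qquad
\tilde\sigma_1^2=\frac1T\sum_{i=1}^T\sup_{x\in\cX}\|\nabla f_i(x)-\nabla\bar f(x)\|^2 .
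\]
By \cite[Lemma~11]{SHEG22}, $V_T\le8G^2$ and $S_T\le T\sigma_1^2\log(2e^2\tilde\sigma_1^2/\sigma_1^2)$. We insert these bounds in Theorem~\ref{thm:main} and use $x^{1/3}\le1+x^{3/5}$ with $x=LD/G$.

\begin{corollary}
In the single-pass random order model,
\[
\E[R_T(u)]=O\Big(D\sigma_1\sqrt{T\log(e\tilde\sigma_1/\sigma_1)}+DG+(LD^2)^{3/5}(DG)^{2/5}\Big).
\]
\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

In high dimension, the minimax regret of first-order learners in the convex SEA model is of order $\min\{\Psi(S,V),DG\sqrt T\}$. Three questions remain open. The first is whether the logarithmic factor in Theorem~\ref{thm:unknown} is necessary. The second is whether a learner who sees the whole loss can remove $L$ while keeping the variance $S_T$. The third is the optimal dependence on $L$ for strongly convex losses and for dynamic regret, neither of which is treated here.

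\appendix

\section{Proofs of Section \ref{sec:main}}

Write $\eps_t=g_t-\nabla F^t(x_t)$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by everything that is determined before $\xi_t$ is drawn, including $x_t$ and $\cD_t$. Then $\E[\eps_t\mid\mathcal G_t]=0$ and $\E[\|\eps_t\|^2\mid\mathcal G_t]\le\sigma_t^2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove a pathwise bound for the main rounds of a run. We then bound the probability that a run fails, and finally sum over the epochs.

In the first lemma, the main rounds are numbered $1,\dots,N$, and $F^0$ is the expected loss of the last warm-up round. For a sequence $a=(a_t)$ of vectors or scalars, we write $\sn a=(\sum_{t=1}^N\|a_t\|^2)^{1/2}$ and $\Delta a_t=a_t-a_{t-1}$.

\begin{lemma}\label{lem:path}
Consider $N\ge1$ main rounds of $\Run(m,B)$ with $B\ge16LD^2/m$. Define
\[
\Gamma=F^0(w_0)-\min_{\cX}F^0,\qquad
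M=\sum_{t=1}^N\ip{\eps_t,x_t-z_{t-1}},\qquad
\zeta_j=\sum_{t=\max\{1,j-n\}}^{j-1}\eps_t .
\]
Then, for all $u\in\cX$,
\[
\sum_{t=1}^N\ip{g_t,x_t-u}\le10B+DG+2m\Gamma+2|M|
+\frac1\rho\Big(18\sn\eps^2+\frac2n\sn\zeta^2+2n^3\sn v^2\Big).
\]
\end{lemma}

\begin{proof}
All iterates lie in $\cX$, and the hypothesis says that $L\le m\rho/16$. Put
\[
r_t=z_t-y_{t-1},\qquad a_t=w_t-y_t,\qquad P=\rho\sn{\Delta z}^2,\qquad Q=\mu\sn r^2 .
\]
We split the regret as
\[
\sum_{t=1}^N\ip{g_t,x_t-u}
=\underbrace{\sum_{t=1}^N\ip{g_t,z_t-u}}_{\mathrm{(I)}}
+\underbrace{\sum_{t=1}^N\ip{g_t,w_t-z_t}}_{\mathrm{(II)}}
+\underbrace{\sum_{t=1}^N\ip{g_t,x_t-w_t}}_{\mathrm{(III)}} .
\]

\paragraph{Step 0: the averages.}
From \eqref{eq:algo},
\begin{equation}\label{eq:ids}
w_t-x_t=\frac{\Delta z_t}m,\qquad w_t-z_t=-(m-1)\Delta w_t,\qquad
\Delta y_t=\frac{r_t}n,\qquad \Delta w_t=\frac{r_t-a_{t-1}}m .
\end{equation}
Hence $a_t=(1-\frac1m)a_{t-1}+(\frac1m-\frac1n)r_t$, with $a_0=0$. The triangle inequality gives $\sn a\le(1-\frac1m)\sn a+\frac1m\sn r$. Therefore
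\begin{equation}\label{eq:dw}
\sn a\le\sn r,\qquad \sn{\Delta w}\le\frac2m\sn r=2\sqrt{\frac Q{m\rho}} .
\end{equation}
Set $\Delta w_0=0$ and $\Delta x_1=0$. We have $\Delta w_t=(1-\frac1m)\Delta w_{t-1}+\frac1m\Delta z_t$ for $t\ge1$, so the same argument gives $\sn{\Delta w}\le\sn{\Delta z}$. Since $\Delta x_t=(1-\frac1m)\Delta w_{t-1}+\frac1m\Delta z_{t-1}$ for $t\ge2$, it follows that
\begin{equation}\label{eq:dx}
\sn{\Delta x}\le\sn{\Delta z}.
\end{equation}

\paragraph{Step 1: term (I).}
The optimality condition for $z_t$ reads
\begin{equation}\label{eq:opt}
\ip{g_t,z_t-x}\le\ip{\rho\Delta z_t+\mu r_t,\;x-z_t}\qquad\text{for all }x\in\cX .
\end{equation}
Expanding squares, and using $y_t=y_{t-1}+r_t/n$, gives
\begin{align*}
\ip{\Delta z_t,u-z_t}&=\tfrac12\big(\|u-z_{t-1}\|^2-\|u-z_t\|^2\big)-\tfrac12\|\Delta z_t\|^2,\\
\ip{r_t,u-z_t}&=\tfrac n2\big(\|u-y_{t-1}\|^2-\|u-y_t\|^2\big)-\big(1-\tfrac1{2n}\big)\|r_t\|^2 .
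\end{align*}
We sum over $t$ and use $\mu n=16\rho$ and $n\ge256$:
\begin{equation}\label{eq:I}
\mathrm{(I)}\le\frac{17}2B-\frac P2-\Big(1-\frac1{512}\Big)Q .
\end{equation}

\paragraph{Step 2: reducing term (II) to a decrease in function value.}
The statement of the lemma does not change if constants are added to the functions $F^t$. We choose these constants successively so that
\begin{equation}\label{eq:norm}
F^t(w_{t-1})=F^{t-1}(w_{t-1})\qquad\text{for }t\in[N].
\end{equation}
Put $\phi_t=F^t(w_t)$ and $\Lambda=\phi_0-\phi_N$. Smoothness between $x_t$ and $w_t$, together with convexity between $x_t$ and $x$, gives
\begin{equation}\label{eq:smooth}
\phi_t-F^t(x)\le\ip{\nabla F^t(x_t),w_t-x}+\frac L{2m^2}\|\Delta z_t\|^2\qquad\text{for all }x\in\cX .
\end{equation}
Take $x=w_{t-1}$, multiply by $m-1$, and sum. By \eqref{eq:ids} and \eqref{eq:norm},
\begin{equation}\label{eq:lag}
\sum_{t=1}^N\ip{\nabla F^t(x_t),w_t-z_t}+\frac L{2m^2}\sn{\Delta z}^2
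\le(m-1)\Lambda+\frac L{2m}\sn{\Delta z}^2\le(m-1)\Lambda+\frac P{32}.
\end{equation}
Since $w_t-z_t=x_t-z_{t-1}-(1-\frac1m)\Delta z_t$, we also have
\begin{equation}\label{eq:W}
\sum_{t=1}^N\ip{\eps_t,w_t-z_t}\le W:=|M|+\sn\eps\,\sn{\Delta z}.
\end{equation}
Thus
\begin{equation}\label{eq:IIa}
\mathrm{(II)}\le(m-1)\Lambda+\frac P{32}+W .
\end{equation}

\paragraph{Step 3: bounding $\Lambda$ by comparison with future iterates.}
For $1-n\le t\le N$, define
\[
t^+=\max\{t,0\},\qquad s(t)=\min\{t+n,N\},\qquad J_t=\{t^++1,\dots,s(t)\},\qquad u_t=w_{s(t)} .
\]
Each $J_t$ has at most $n$ elements, and each $j\in[N]$ belongs to exactly $n$ of these sets. Therefore
\[
n\Lambda=\sum_{t=1-n}^N\sum_{j\in J_t}(\phi_{j-1}-\phi_j)
=\sum_{t=1-n}^N\big(\phi_{t^+}-F^{t^+}(u_t)\big)+\sum_{t=1-n}^N\big(F^{t^+}(u_t)-F^{s(t)}(u_t)\big).
\]
In the first sum on the right, each of the $n$ terms with $t\le0$ is at most $\Gamma$. For the second sum, note that $F^{j-1}-F^j$ is $v_j$-Lipschitz on $\cX$ and vanishes at $w_{j-1}$ by \eqref{eq:norm}. Hence
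\[
F^{t^+}(u_t)-F^{s(t)}(u_t)\le\sum_{j\in J_t}v_j\|w_{s(t)}-w_{j-1}\|
\le\Big(\sum_{j\in J_t}v_j\Big)\Big(\sum_{j\in J_t}\|\Delta w_j\|\Big).
\]
For any sequence $b$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:window}
\sum_{t=1-n}^N\Big(\sum_{j\in J_t}\|b_j\|\Big)^2\le n^2\sn b^2 .
\end{equation}
So the second sum is at most $n^2\sn v\,\sn{\Delta w}$, which by \eqref{eq:dw} is at most $Q+n^4\sn v^2/(m\rho)$. We have shown that
\begin{equation}\label{eq:nL}
n\Lambda\le n\Gamma+Q+\frac{n^4\sn v^2}{m\rho}+\sum_{t=1}^N\big(\phi_t-F^t(u_t)\big).
\end{equation}
Next, apply \eqref{eq:smooth} with $x=u_t$, and write $w_t-u_t=(w_t-z_t)+(z_t-u_t)$. By \eqref{eq:lag} and \eqref{eq:W},
\begin{equation}\label{eq:future}
\sum_{t=1}^N\big(\phi_t-F^t(u_t)\big)\le(m-1)\Lambda+\frac P{32}+W+\sum_{t=1}^N\ip{\eps_t,u_t-w_t}+\sum_{t=1}^N\ip{g_t,z_t-u_t}.
\end{equation}
We bound the last two sums in turn. Since $u_t-w_t=\sum_{j\in J_t}\Delta w_j$, exchanging the order of summation and using \eqref{eq:dw} gives
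\begin{equation}\label{eq:noise}
\sum_{t=1}^N\ip{\eps_t,u_t-w_t}=\sum_{j=1}^N\ip{\zeta_j,\Delta w_j}\le Q+\frac{\sn\zeta^2}{m\rho}.
\end{equation}

For the other sum, let $p_t=u_t-z_t$ for $0\le t\le N$. For $t\ge1$,
\[
p_t=a_{s(t)}+\frac1n\sum_{j\in J_t}r_j-\Big(1-\frac1n\Big)r_t .
\]
The indices $s(t)$ are distinct for $1\le t\le N-n$. There are at most $n$ other values of $t\in[N]$, and for these we use $\|a_{s(t)}\|\le D$. Together with \eqref{eq:dw} and \eqref{eq:window}, this shows that
\[
\sn p\le3\sn r+\sqrt n\,D .
\]
Moreover, $\Delta z_t=\Delta u_t-\Delta p_t$ and $\sn{\Delta u}\le\sn{\Delta w}$, while
\[
\sum_{t=1}^N\ip{\Delta p_t,p_t}\ge\tfrac12\big(\|p_N\|^2-\|p_0\|^2\big)\ge-\tfrac12D^2 .
\]
Now use \eqref{eq:opt} with $x=u_t$, and the bound $\rho\sn{\Delta w}\le2\mu\sn r$ from \eqref{eq:dw}:
\begin{equation}\label{eq:dyn}
\begin{aligned}
\sum_{t=1}^N\ip{g_t,z_t-u_t}
&\le\sum_{t=1}^N\ip{\rho\Delta u_t-\rho\Delta p_t+\mu r_t,\;p_t}
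\le\frac B2+3\mu\sn r\,\sn p\\
&\le\frac B2+9Q+12\sqrt{QB}\;\le\;13B+12Q .
\end{aligned}
\end{equation}
Here we used $\mu nD^2=16B$ and $12\sqrt{QB}\le3Q+12B$.

Combining \eqref{eq:nL}--\eqref{eq:dyn} yields
\[
(n-m+1)\Lambda\le n\Gamma+13B+14Q+\frac P{32}+W+\frac{\sn\zeta^2+n^4\sn v^2}{m\rho}.
\]
The right-hand side is nonnegative, and $(m-1)/(n-m+1)\le1/15$. Substituting in \eqref{eq:IIa}, with $n=16m$, we obtain
\begin{equation}\label{eq:II}
\mathrm{(II)}\le2m\Gamma+B+\frac{14}{15}Q+\frac P{16}+2W+\frac{16}{15\rho}\Big(\frac{\sn\zeta^2}n+n^3\sn v^2\Big).
\end{equation}

\paragraph{Step 4: term (III).}
By \eqref{eq:ids}, $\mathrm{(III)}=-\frac1m\sum_t\ip{g_t,\Delta z_t}$. The term $t=1$ is at most $DG$. For $t\ge2$, inequality \eqref{eq:opt} for round $t-1$, with $x=z_t$, gives
\[
-\ip{g_t,\Delta z_t}\le\ip{\rho\Delta z_{t-1}+\mu r_{t-1}-(g_t-g_{t-1}),\;\Delta z_t}.
\]
Also $\|g_t-g_{t-1}\|\le\|\eps_t\|+\|\eps_{t-1}\|+v_t+L\|\Delta x_t\|$. By Cauchy--Schwarz and \eqref{eq:dx},
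\[
\mathrm{(III)}\le DG+\frac{\rho+L}m\sn{\Delta z}^2+\frac\mu m\sn r\,\sn{\Delta z}+\frac{2\sn\eps+\sn v}m\sn{\Delta z}.
\]
The third term equals $m^{-3/2}\sqrt{PQ}$. Since $m\ge16$ and $L\le m\rho/16$,
\begin{equation}\label{eq:III}
\mathrm{(III)}\le DG+\frac P8+\frac{P+Q}{128}+\big(\sn\eps+\sn v\big)\sn{\Delta z}.
\end{equation}

\paragraph{Step 5: summing up.}
Add \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III}. The coefficients of $Q$ and $P$ are, respectively,
\[
-1+\tfrac1{512}+\tfrac{14}{15}+\tfrac1{128}<0
\qquad\text{and}\qquad
-\tfrac12+\tfrac1{16}+\tfrac18+\tfrac1{128}<-\tfrac14 .
\]
The terms that involve $\Delta z$ therefore add up to at most
\[
\big(3\sn\eps+\sn v\big)\sn{\Delta z}-\frac\rho4\sn{\Delta z}^2
\le\frac{(3\sn\eps+\sn v)^2}\rho\le\frac{18\sn\eps^2+2\sn v^2}\rho .
\]
The lemma follows because $\frac{16}{15}n^3+2\le2n^3$.
\end{proof}

\begin{lemma}\label{lem:fail}
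Fix one of the calls $\Run(m,B)$ in Algorithm 1 or 2, and suppose that
\[
B\ge\max\big\{16LD^2/m,\;DG\sqrt m\big\}.
\]
The probability that this run starts and fails within the first $T$ rounds is at most
\[
10^4\,D^2(S_T+m^3V_T)/B^2 .
\]
\end{lemma}

\begin{proof}
We return to the global numbering of rounds. Let $I_0,I_1\subseteq[T]$ be the sets, possibly empty, of warm-up rounds and main rounds of the run. The quantities $M,\sn\eps,\sn\zeta,\sn v$ of Lemma~\ref{lem:path} refer to $I_1$, and are zero if $I_1$ is empty. Fix $x^\circ\in\cX$ and put
\begin{align*}
Y&=\frac1D\Big|\sum_{t\in I_0}\ip{\eps_t,x_t-x^\circ}\Big|+\Big\|\sum_{t\in I_0}\eps_t\Big\|+m^{3/2}\Big(\sum_{t=2}^Tv_t^2\Big)^{1/2},\\
Z&=Y^2+\frac{M^2}{D^2}+18\sn\eps^2+\frac2n\sn\zeta^2+2n^3\sn v^2 .
\end{align*}

\emph{Failure forces $Z$ to be large.} During the warm-up the linearized regret is at most $DG\sqrt m\le B$. So if the run fails, the warm-up is complete and $I_1$ is nonempty. Let $F$ be the expected loss of the last warm-up round, and let $x^*$ minimize $F$ on $\cX$. For $t\in I_0$, the norm $\|\nabla F(x_t)-\nabla F^t(x_t)\|$ is bounded by a sum of at most $m$ of the $v_j$, hence by $\sqrt m\,(\sum_{j=2}^Tv_j^2)^{1/2}$. By convexity,
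\[
m\Gamma\le\sum_{t\in I_0}\ip{\nabla F(x_t),x_t-x^*}\le\sum_{t\in I_0}\ip{g_t,x_t-x^*}+DY\le B+DY .
\]
We insert this in Lemma~\ref{lem:path} and add $\Rlin(I_0)\le B$. Using $DG\le B$, $2DY\le B+D^2Y^2/B$ and $2|M|\le B+M^2/B$, we get
\[
\Rlin(I_0\cup I_1)\le16B+D^2Z/B .
\]
Failure therefore implies $Z>B^2/D^2$.

\emph{The mean of $Z$.} The events $\{t\in I_0\}$ and $\{t\in I_1\}$ are $\mathcal G_t$-measurable. So are the vectors paired with $\eps_t$ in $Y$ and in $M$, and these vectors have norm at most $D$. By orthogonality of martingale differences,
\[
\E Y^2\le3(2S_T+m^3V_T),\qquad \E M^2\le D^2S_T,
\]
and
\[
\E\sn\zeta^2\le\sum_{j=1}^T\E\Big\|\sum_{t=\max\{1,j-n\}}^{j-1}\eps_t\mathbf 1\{t\in I_1\}\Big\|^2\le nS_T .
\]
Also $\E\sn\eps^2\le S_T$ and $\E\sn v^2\le V_T$. Hence $\E Z\le27S_T+8195\,m^3V_T$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
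Write $\Psi=\Psi(S_T,V_T)$, and let $A_k$ be the event that epoch $k$ begins within the first $T$ rounds. One round increases the linearized regret by at most $DG$. A run with budget $B$ therefore has linearized regret at most $17B+DG\le18B$. Since $\OGD(4^k)$ contributes at most $B_k$,
\begin{equation}\label{eq:epochs}
\Rlin_T\le19\sum_{k\ge0}B_k\mathbf 1_{A_k}.
\end{equation}
If $A_k$ occurs, then $4^{k-1}\le T$. Hence $\sum_kB_k\mathbf 1_{A_k}\le4DG\sqrt T$, which proves the second claim without using (A2).

For the first claim, the definition of $\Psi$ gives $LD^2(DG)^2\le\Psi^3$ and $(LD^2)^3D^2V_T\le\Psi^5$. So every $m\le16(1+LD^2/\Psi)$ satisfies
\[
D^2G^2m\le32\Psi^2,\qquad D^2(S_T+m^3V_T)\le(1+8\cdot16^3)\Psi^2 .
\]
By Lemma~\ref{lem:fail}, there is thus an absolute constant $C_0$ such that
\begin{equation}\label{eq:good}
B\ge16\Psi\ \text{ and }\ \frac{16LD^2}B\le m\le16\Big(1+\frac{LD^2}\Psi\Big)
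\quad\Longrightarrow\quad
\PP\big(\Run(m,B)\text{ fails by round }T\big)\le\frac{C_0\Psi^2}{B^2}.
\end{equation}
Let $\Theta=16\Psi$. The pair $(m_k,B_k)$ satisfies the conditions in \eqref{eq:good} whenever $B_k\ge\Theta$, and then $\PP(A_{k+1})\le C_0\Theta^2/B_k^2$. Summing two geometric series gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}B_k\PP(A_k)\le B_0+\sum_{k:\,B_k<\Theta}2B_k+\sum_{k:\,B_k\ge\Theta}\frac{2C_0\Theta^2}{B_k}\le(5+4C_0)\Theta .
\end{equation}
Taking expectations in \eqref{eq:epochs} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Rescaling the domain leaves $DG$, $LD^2$, $D^2S$ and $D^2V$ unchanged. We may therefore assume that $\cX$ is the unit ball centered at the origin.

We use standard properties of the Moreau envelope. Let $h:\RR^d\to\RR$ be convex and $2$-Lipschitz, and let
\[
H(x)=\min_{y\in\RR^d}\Big\{h(y)+\frac\beta2\|y-x\|^2\Big\},
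\]
with minimizer $y(x)$. Then $H$ is convex and $\beta$-smooth, and $\nabla H(x)=\beta(x-y(x))\in\partial h(y(x))$. Consequently,
\begin{equation}\label{eq:moreau}
\|\nabla H(x)\|\le2,\qquad\|y(x)-x\|\le2/\beta,\qquad h-2/\beta\le H\le h .
\end{equation}

\begin{lemma}\label{lem:hard}
Let $n,K\ge1$ be integers with $N=nK\le T$, and let $d\ge CT^6$ for a large enough absolute constant $C$. For every first-order learner there are fixed convex losses $f_1,\dots,f_T$ and a point $u\in\cX$ such that:
\begin{enumerate}
\item each $f_t$ is $3$-Lipschitz and $384\,n\sqrt N$-smooth;
\item $V_T\le2N/n^3$, and $V_T=0$ if $K=1$;
\item $\E[R_T(u)]\ge\sqrt N/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Write each $t\in[N]$ as $t=(k(t)-1)n+i(t)$, with phase $k(t)\in[K]$ and position $i(t)\in[n]$. Draw a uniformly random orthonormal family $b_1,\dots,b_K,e_1,\dots,e_N$, independently of the learner's random seed. Set
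\[
\delta=\frac1{24n\sqrt N},\qquad\beta=\frac{16}\delta=384\,n\sqrt N,
\]
and define
\[
\ell_t(x)=\Big\langle e_t+\frac{b_{k(t)}}{\sqrt n},\,x\Big\rangle-i(t)\,\delta,\qquad
h_t=\max\{0,\ell_1,\dots,\ell_t\}.
\]
Each $h_t$ is convex, nonnegative and $2$-Lipschitz. Let $H_t\ge0$ be its Moreau envelope with parameter $\beta$. For $t\le N$, the loss is
\[
f_t(x)=H_N(x)-\frac{\alpha_t}{\sqrt n}\ip{b_{k(t)},x},
\qquad
\alpha_t=\begin{cases}1&\text{if }K=1,\\ \frac1n\min\{i(t),\,n+1-i(t)\}&\text{if }K\ge2.\end{cases}
\]
For $t>N$, we put $f_t=f_1$ if $K=1$, and $f_t=H_N$ if $K\ge2$. In both cases $\alpha_t\in[0,1]$ and $\sum_{t\le N}\alpha_t\ge N/4$.

Property 1 follows from \eqref{eq:moreau}. If $K=1$, the loss never changes. If $K\ge2$, then $\alpha_t$ changes by at most $1/n$ per round within a phase, and equals $1/n$ at both ends of each phase. So $v_t^2\le2/n^3$ for $2\le t\le N+1$, and $v_t=0$ afterwards. This proves property 2.

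\emph{The comparator.} Consider the unit vector
\[
\bar u=\frac1{\sqrt{2K}}\Big(\sum_{k=1}^Kb_k-\frac1{\sqrt n}\sum_{t=1}^Ne_t\Big).
\]
It satisfies $\ell_t(\bar u)=-i(t)\delta<0$ for all $t$, so $H_N(\bar u)=0$. Thus $f_t(\bar u)=-\alpha_t/\sqrt{2N}$ for $t\le N$. If $K\ge2$, let $u=\bar u$. If $K=1$, let $u$ minimize $f_1$ on $\cX$. In either case,
\begin{equation}\label{eq:comp}
\sum_{t=1}^Nf_t(u)\le-\frac{\sqrt N}{4\sqrt2}\le-\frac{\sqrt N}6 .
\end{equation}
For $t>N$ the point $u$ minimizes $f_t$ on $\cX$, so these rounds contribute nonnegative regret.

\emph{Hidden vectors.} Call the vectors $e_s$ with $s\ge t$, and $b_k$ with $k>k(t)$, \emph{hidden at time $t$}. Consider an auxiliary game of $N$ rounds, in which the feedback in round $t$ is computed with $H_t$ in place of $H_N$. Let $\tilde x_t$ be the learner's plays in this game. Then $\tilde x_t$ is a function of the seed and of the vectors that are not hidden at time $t$. Conditionally on these, each hidden vector $q$ is uniform on the unit sphere of a subspace of dimension at least $d-2N$. Hence $\E\ip{q,\tilde x_t}^2\le1/(d-2N)$.

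Let $\mathcal E$ be the event that $|\ip{q,\tilde x_t}|\le\delta/8$ for all $t\in[N]$ and all $q$ hidden at time $t$. There are at most $2N^2$ such pairs, and $\delta^{-2}\le576N^3$. By Markov's inequality, for $C$ large enough,
\[
\PP(\mathcal E^c)\le\frac{128N^2}{\delta^2(d-2N)}\le\frac1{200\sqrt N}.
\]

\emph{The two games agree on $\mathcal E$.} Suppose that $\mathcal E$ occurs, and let $\|y-\tilde x_t\|\le\delta/8$. Then $|\ip{q,y}|\le\delta/4$ for every $q$ hidden at time $t$. Let $s>t$. If $s$ is in the same phase as $t$, then $\ell_s(y)-\ell_t(y)\le\delta/2-\delta<0$. If $s$ is in a later phase, then $\ell_s(y)\le\delta/2-\delta<0$.

Thus $h_N=h_t$ on the ball of radius $\delta/8=2/\beta$ around $\tilde x_t$. By \eqref{eq:moreau}, the minimizers defining $H_N(\tilde x_t)$ and $H_t(\tilde x_t)$ both lie in this ball, so they coincide. Hence $H_N$ and $H_t$ have the same value and the same gradient at $\tilde x_t$. By induction on $t$, the plays in the true game satisfy $x_t=\tilde x_t$ for all $t\in[N]$.

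\emph{The learner's loss.} Let $\lambda_t=\ip{b_{k(t)},x_t}/\sqrt n$. On $\mathcal E$ we have $\ell_t(x_t)\ge\lambda_t-(n+\frac18)\delta$, because $e_t$ is hidden at time $t$. By \eqref{eq:moreau},
\[
f_t(x_t)\ge\max\{0,\lambda_t\}-\big(n+\tfrac14\big)\delta-\alpha_t\lambda_t\ge-2n\delta=-\frac1{12\sqrt N}.
\]
Together with \eqref{eq:comp}, this gives $R_T(u)\ge\sqrt N/12$ on $\mathcal E$. On $\mathcal E^c$, property 1 gives $R_T(u)\ge-6N$. Therefore
\[
\E[R_T(u)]\ge\frac{199}{200}\cdot\frac{\sqrt N}{12}-\frac{6\sqrt N}{200}\ge\frac{\sqrt N}{20}.
\]
This expectation is over the seed and the orthonormal family, so some fixed family satisfies property 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\Psi$ is a sum of five terms, it suffices to prove a lower bound of order $\min\{A,G\sqrt T\}$ separately for each
\[
A\in\big\{L^{3/5}V^{1/5},\ L^{1/3}G^{2/3},\ G,\ \sqrt V,\ \sqrt S\big\}.
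\]
For $R>0$, multiplying the losses in Lemma~\ref{lem:hard} by $R/\sqrt N$ gives deterministic losses with expected regret at least $R/20$. They satisfy the constraints of the theorem if
\begin{equation}\label{eq:adm}
3R\le G\sqrt N,\qquad384\,nR\le L,\qquad\text{and}\qquad\big(K=1\ \text{ or }\ 2R^2\le n^3V\big).
\end{equation}

\paragraph{Case $A=L^{3/5}V^{1/5}$.}
We may assume $L\ge\sqrt V>0$, since otherwise $A\le\sqrt V$. Choose
\[
n=\min\big\{T,\lceil(L^2/V)^{1/5}\rceil\big\},\qquad K=\lfloor T/n\rfloor,\qquad R=\frac{\min\{A,G\sqrt T\}}{768}.
\]
The first condition in \eqref{eq:adm} holds because $N\ge T/2$. The second holds because $nA\le2(L^2/V)^{1/5}A=2L$. For the third, either $n=T$ and $K=1$, or $n^3V\ge A^2\ge2R^2$.

\paragraph{Case $A=L^{1/3}G^{2/3}$.}
We may assume $L\ge G$, since otherwise $A\le G$. Choose
\[
n=\min\big\{T,\lceil(L/G)^{2/3}\rceil\big\},\qquad K=1,\qquad R=\frac{G\sqrt n}{1100}.
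\]
Then $384\,nR\le384\cdot2^{3/2}L/1100\le L$, so \eqref{eq:adm} holds. Also $R\ge\min\{A,G\sqrt T\}/1100$.

\medskip
The three remaining cases are standard and use linear losses. Fix a unit vector $q$.

\paragraph{Case $A=G$.}
Let $f_t(x)=\theta G\ip{q,x}$ for all $t$, where $\theta$ is a uniform sign, and let $u=-\theta q$. The first round has expected regret $G$, and every other round has nonnegative regret. Hence one of the two signs gives expected regret at least $G$.

\paragraph{Case $A=\sqrt V$.}
Let $f_t(x)=\gamma\theta_t\ip{q,x}$, where the $\theta_t$ are independent uniform signs and $\gamma=\min\{G,\sqrt{V/(4T)}\}$. Every sign sequence has $V_T\le V$. The learner's expected loss is zero, so the expected regret against the best point is $\gamma\,\E|\sum_t\theta_t|$. By Khintchine's inequality this is at least $\gamma\sqrt{T/2}$. Some fixed sign sequence attains this bound.

\paragraph{Case $A=\sqrt S$.}
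Let $f(x,\xi)=\gamma\xi\ip{q,x}$ with $\gamma=\min\{G,\sqrt{S/T}\}$. Let the $\xi_t$ be i.i.d.\ signs with mean $\theta\kappa$, where $\theta\in\{-1,1\}$ and $\kappa=1/(4\sqrt T)$. Then $S_T\le S$ and $V_T=0$. The two laws of $(\xi_1,\dots,\xi_T)$ have Kullback--Leibler divergence
\[
T\kappa\log\frac{1+\kappa}{1-\kappa}\le3T\kappa^2=\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$ it follows that $\E[\theta\ip{q,x_t}]\ge-1/2$. The expected regret against $u=-\theta q$ is then
\[
\gamma\kappa\sum_{t=1}^T\E\big[1+\theta\ip{q,x_t}\big]\ge\frac{\gamma\sqrt T}8 ,
\]
and one of the two values of $\theta$ attains this bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

\begin{proof}
Every run in epoch $k$ has budget $B_k/j^2\ge DG$. The linearized regret of the epoch is therefore at most $B_k+18B_k\sum_{j\ge1}j^{-2}\le31B_k$. So \eqref{eq:epochs} holds with $31$ in place of $19$, and the bound $124\,DG\sqrt T$ follows as before.

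Let $j\ge1$ be the smallest integer for which $m=2^{j+3}\ge LD^2/\Psi$. Then
\[
m\le16\big(1+LD^2/\Psi\big),\qquad j=O\big(\log(e+LD^2/\Psi)\big).
\]
Put $\Theta=16j^2\Psi$, and suppose that $B_k\ge\Theta$. Since $\Psi\ge DG$, we have $2^k\ge j^2$, so the call $\Run(m,B_k/j^2)$ is scheduled in epoch $k$. Its budget is at least $16\Psi$, so it satisfies the conditions in \eqref{eq:good}. Epoch $k+1$ can begin only after this run has failed. Hence
\[
\PP(A_{k+1})\le\frac{C_0j^4\Psi^2}{B_k^2}\le\frac{C_0\Theta^2}{B_k^2}.
\]
The computation in \eqref{eq:sum} now gives $\E[\Rlin_T]=O(\Theta)=O(j^2\Psi)$.
\end{proof}

\end{document}
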